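# A Short Proof for the Fault-Tolerant Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiyama gave a combinatorial $3H_R$-approximation algorithm for the metric fault-tolerant facility location problem whose penalty is the Lovász extension of a monotone submodular function. Here $R$ is the largest connectivity requirement and $H_R=1+\frac12+\dots+\frac1R$. We give a short proof of this result under the same assumptions, with the better ratio $2H_R$. Our algorithm is greedy and never discards a facility. Its analysis uses no linear program, and the only result quoted is that submodular functions can be minimized combinatorially in polynomial time.

## 1 Introduction

Metric facility location asks for a set of facilities minimizing the cost of opening them and connecting the clients to them. Two of its extensions concern us.

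In the fault-tolerant version, each client needs a prescribed number of distinct facilities. Jain and Vazirani [7] obtained the ratio $3H_R$ by running a primal-dual algorithm in $R$ rounds. Byrka, Srinivasan and Swamy [2] reached $1.725$ by LP rounding.

In the version with submodular penalties, due to Hayrapetyan, Swamy and Tardos [5], a set of clients may be left unserved at a monotone submodular price. Du, Lu and Xu [4] gave a combinatorial $3$-approximation algorithm, and Li, Du, Xiu and Xu [10] obtained the ratio $2$ by LP rounding.

Kamiyama [8, Theorem 5] combined the two extensions and gave a combinatorial $3H_R$-approximation algorithm. His is the only earlier proof that we know. Each round of his algorithm runs the method of [4], which opens facilities temporarily and then prunes them to an independent set. The analysis treats three classes of clients, transfers dual solutions between two linear programs, and bounds the Lovász extension by a case analysis.

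We prove the ratio $2H_R$ for the same problem without these steps. Each round is a single greedy pass in which the clients raise budgets. The budgets pay for the round by an accounting identity. They are compared directly with an optimal solution by inspecting *one moment* of the pass for each facility. The bound on the Lovász extension becomes a telescoping sum.

The ingredients of the algorithm are known:

- The rounds, and the count that produces $H_R$, come from [7, 8].
- The greedy rule is that of Jain, Mahdian, Markakis, Saberi and Vazirani [6], with doubled opening costs as in [3, 12]. For linear penalties it is studied in [1, 6].
- Stopping the clients of a tight set comes from [4].

We also recall a dual-fitting treatment of submodular penalties in [9], which we have not been able to consult, so we claim no novelty for the ratio when $R=1$. Our contribution is the combination of these ingredients and the one-moment proof of Lemma 4. The analyses of the greedy rule that we know [6, 12] sort the clients of a facility and combine one inequality per client.

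**Organization.** Section 2 states the problem, Section 3 describes the algorithm, and Section 4 proves its guarantee. Section 5 contains closing remarks.

**Notation.** We write $x^+:=\max\{x,0\}$ and $v(A):=\sum_{a\in A}v_a$. The characteristic vector of a set $A$ is $\chi_A$.

## 2 Problem Formulation

An instance has finite sets $F$ of facilities and $D$ of clients, opening costs $f_i\ge0$, connecting costs $c_{i,j}\ge0$, and integer requirements $0\le r_j\le|F|$. Put $R:=\max_j r_j$; we may assume $R\ge1$. The connecting costs are metric:
$$c_{i',k}\le c_{i',j}+c_{i,j}+c_{i,k}\qquad(i,i'\in F,\ j,k\in D).\tag{1}$$

The instance also has a function $\rho\colon2^D\to\mathbb R_+$ with $\rho(\emptyset)=0$, given by a value oracle. It is monotone, meaning $\rho(A)\le\rho(B)$ for $A\subseteq B$, and submodular, meaning $\rho(A\cup B)+\rho(A\cap B)\le\rho(A)+\rho(B)$. On vectors $d\in\mathbb Z_+^D$, its Lovász extension is
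$$h(d)=\sum_{s\ge1}\rho\bigl(L_s(d)\bigr),\qquad\text{where }L_s(d):=\{j\in D\mid d(j)\ge s\}.$$

An *assignment* $(X,d,\varphi)$ consists of a set $X\subseteq F$ of open facilities, a vector $d\in\mathbb Z_+^D$, and a set $\varphi(j)\subseteq X$ for each client $j$. Its cost is
$$\xi(X,d,\varphi):=f(X)+\sum_{j\in D}\sum_{i\in\varphi(j)}c_{i,j}+h(d).$$
It is *feasible* if $|\varphi(j)|+d(j)=r_j$ for all $j$. Let $\mathrm{OPT}$ be the least cost of a feasible assignment.

We need one standard property of $h$.

**Lemma 1.** *For all $d\in\mathbb Z_+^D$ and $P\subseteq D$, we have $h(d+\chi_P)\le h(d)+\rho(P)$.*

**Proof.** Write $L_s:=L_s(d)$, so that $L_0=D$. For $s\ge1$ we have $L_s(d+\chi_P)=L_s\cup(L_{s-1}\cap P)$, and submodularity gives
$$\rho\bigl(L_s(d+\chi_P)\bigr)\le\rho(L_s)+\rho(L_{s-1}\cap P)-\rho(L_s\cap P).$$
Sum over $s\ge1$. The last two terms telescope to $\rho(P)$. ∎

## 3 Algorithm

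The algorithm maintains an assignment $(X,d,\varphi)$ and runs rounds $t=R,\dots,1$. Round $t$ settles one unit of the requirement of each client in $K:=\{j\in D\mid r_j\ge t\}$. During the round, each $j\in K$ has a *budget* $\alpha_j$. The following notions always refer to the current $X$ and $\alpha$.

- Let $\delta_j:=\min\{c_{i,j}\mid i\in X\setminus\varphi(j)\}$, with $\min\emptyset=\infty$, and let $b_j:=\min\{\alpha_j,\delta_j\}$.
- The *offer* to a closed facility $i\notin X$ is $\sum_{j\in K}(b_j-c_{i,j})^+$. This is the amount by which opening $i$ would decrease $b(K)$.
- A set $A\subseteq K$ is *tight* if $\alpha(A)=2\rho(A)$.
- A client $j\in K$ is *active* if $\alpha_j<\delta_j$ and $j$ lies in no tight set.

The algorithm is as follows.

**Step 1:** Start with $X=\emptyset$, $d=0$ and all sets $\varphi(j)$ empty.

**Step 2:** For $t=R,R-1,\dots,1$, perform the following round.

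- **(2-a)** Set $K:=\{j\in D\mid r_j\ge t\}$ and $\alpha_j:=0$ for all $j\in K$.
- **(2-b)** Repeat while some client is active. If some closed facility $i$ has offer $2f_i$, *open* one such facility by adding it to $X$. Otherwise, *raise* the budgets of all active clients at unit rate, until a client becomes inactive or the offer to a closed facility $i$ reaches $2f_i$.
- **(2-c)** Let $P$ be the union of the tight sets, and add $\chi_P$ to $d$. For each $j\in K\setminus P$, add to $\varphi(j)$ a facility of $X\setminus\varphi(j)$ attaining $\delta_j$.

**Step 3:** Return $(X,d,\varphi)$.

In (2-c), each $j\in K\setminus P$ is inactive and lies in no tight set. Hence $b_j=\delta_j\le\alpha_j$, and the required facility exists. Client $j$ takes part in exactly $r_j$ rounds, so the output is feasible.

## 4 Analysis

**Lemma 2.** *The algorithm has a combinatorial polynomial-time implementation.*

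The routine proof is in Section 4.1.

Fix a round $t$. Below, $\varphi$ denotes its value before (2-c), and $\bar\alpha$ denotes the budgets at the end of the round. The *time* is the total duration of the raises made so far in this round.

Budgets never decrease, the $\delta_j$ never increase, and a tight set stays tight because none of its members is active. So an inactive client stays inactive. Thus the budget of an active client equals the time, and the budget of an inactive client is final and at most the time. The following properties hold throughout (2-b).

- **(P1)** $\alpha(A)\le2\rho(A)$ for every $A\subseteq K$.
- **(P2)** $\sum_{j\in K:\,i\notin\varphi(j)}(b_j-c_{i,j})^+\le2f_i$ for every $i\in F$.
- **(P3)** If $\alpha_j$ is ever raised while a facility $i\notin\varphi(j)$ is open, then $\bar\alpha_j\le c_{i,j}$.

Properties (P1) and (P3) follow from the definition of an active client. For closed $i$, (P2) holds because a raise stops when the offer reaches $2f_i$, and an opening increases no offer. For open $i$, every term in (P2) is zero, since $b_j\le\delta_j\le c_{i,j}$.

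We first show that the budgets pay for the round.

**Lemma 3.** *The round increases $\xi(X,d,\varphi)$ by at most $\bar\alpha(K)$.*

**Proof.** Let $Y$ be the set of facilities opened in the round. The difference $\alpha(K)-b(K)$ starts at zero. A raise leaves it unchanged, since $b_j=\alpha_j$ for the clients being raised. Opening $i$ increases it by $2f_i$. Hence, at the end,
$$2f(Y)=\bar\alpha(K)-b(K).$$

The function $2\rho-\bar\alpha$ on subsets of $K$ is submodular and, by (P1), non-negative. Its zeros are therefore closed under union, so $2\rho(P)=\bar\alpha(P)$. By Lemma 1, the cost increases by at most
$$f(Y)+\rho(P)+b(K\setminus P)=\sum_{j\in P}\Bigl(\bar\alpha_j-\frac{b_j}2\Bigr)+\sum_{j\in K\setminus P}\frac{\bar\alpha_j+b_j}2.$$
This is at most $\bar\alpha(K)$ because $0\le b_j\le\bar\alpha_j$. ∎

The next lemma is the only place where the metric is used.

**Lemma 4.** *Let $i\in F$, and let $A\subseteq K$ be a set of clients with $i\notin\varphi(j)$ for all $j\in A$. Then*
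$$\bar\alpha(A)\le2f_i+2\sum_{j\in A}c_{i,j}.$$

**Proof.** We may assume $A\neq\emptyset$. Choose $k\in A$ maximizing $\bar\alpha_k-c_{i,k}$, and call the maximum $\theta$. If $\theta\le0$, the lemma is immediate. Otherwise $0<\theta\le\bar\alpha_k$, so the time first reaches $\theta$ in a raise in which $k$ takes part. We claim that, at this moment,
$$b_j\ge\bar\alpha_j-c_{i,j}\qquad(j\in A).\tag{2}$$
Then (P2) gives $\sum_{j\in A}(\bar\alpha_j-2c_{i,j})\le\sum_{j\in A}(b_j-c_{i,j})\le2f_i$, as required.

If $j$ takes part in this raise, then $b_j=\theta$, and (2) holds by the choice of $\theta$. Otherwise $\alpha_j=\bar\alpha_j\le\theta$. If $b_j=\alpha_j$, then (2) is trivial.

In the remaining case, $b_j=c_{i',j}<\bar\alpha_j$ for some open facility $i'\notin\varphi(j)$. By (P3) for $j$, this facility was closed when the round began, so $i'\notin\varphi(k)$. Now (P3) for $k$ and (1) give
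$$\bar\alpha_k\le c_{i',k}\le b_j+c_{i,j}+c_{i,k}.$$
Therefore $b_j\ge\theta-c_{i,j}\ge\bar\alpha_j-c_{i,j}$. ∎

**Theorem 5.** *For every instance as in Section 2, the algorithm is combinatorial, runs in polynomial time, and returns a feasible assignment of cost at most $2H_R\cdot\mathrm{OPT}$. In particular, it is a $3H_R$-approximation algorithm.*

**Proof.** Feasibility was shown in Section 3, and the running time is Lemma 2. Let $(X^*,d^*,\varphi^*)$ be an optimal assignment, and consider round $t$. A client $j\in K$ has taken part in $r_j-t$ earlier rounds, so $|\varphi(j)|\le r_j-t$. Hence
$$t\le d^*(j)+|\varphi^*(j)\setminus\varphi(j)|.$$
Multiply by $\bar\alpha_j$ and sum over $j\in K$. With $A_i:=\{j\in K\mid i\in\varphi^*(j)\setminus\varphi(j)\}$, we obtain
$$t\,\bar\alpha(K)\le\sum_{s\ge1}\bar\alpha\bigl(K\cap L_s(d^*)\bigr)+\sum_{i\in X^*}\bar\alpha(A_i).$$
The first sum is at most $2h(d^*)$, by (P1) and the monotonicity of $\rho$. By Lemma 4, the second is at most $2f(X^*)+2\sum_{j\in D}\sum_{i\in\varphi^*(j)}c_{i,j}$. Thus $\bar\alpha(K)\le2\,\mathrm{OPT}/t$.

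The initial assignment has cost zero, so Lemma 3 bounds the final cost by $\sum_{t=1}^R2\,\mathrm{OPT}/t=2H_R\cdot\mathrm{OPT}$. ∎

**Remark.** As in [8], the guarantee also holds against the LP relaxation. This relaxation minimizes $\sum_i f_iy_i+\sum_{i,j}c_{i,j}x_{i,j}+\sum_{A\subseteq D}\rho(A)q_A$ subject to $\sum_ix_{i,j}+\sum_{A\ni j}q_A\ge r_j$, $0\le x_{i,j}\le y_i\le1$ and $q\ge0$. In round $t$, every $j\in K$ satisfies
$$t\le\sum_{A\ni j}q_A+\sum_{i\notin\varphi(j)}x_{i,j}.$$
Multiply by $\bar\alpha_j$ and sum as before. Bound the first part by (P1) and monotonicity. For the second part, Lemma 4 applied to the clients with $i\notin\varphi(j)$ and $\bar\alpha_j>2c_{i,j}$ gives $\sum_{j\in K:\,i\notin\varphi(j)}x_{i,j}(\bar\alpha_j-2c_{i,j})\le2f_iy_i$. So $t\,\bar\alpha(K)$ is at most twice the LP value.

### 4.1 Proof of Lemma 2

We use the following theorem [11]: a minimizer of a submodular function given by a value oracle can be found by a combinatorial strongly polynomial algorithm.

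There are $R\le|F|$ rounds. Every raise makes a client inactive or is followed by an opening, so (2-b) has at most $|D|+2|F|$ iterations in each round.

Let $g:=2\rho-\alpha$, a non-negative submodular function on subsets of $K$. A client $j$ lies in a tight set exactly when $\min_{A\ni j}g(A)=0$. Hence we can compute $P$ and the set $U$ of active clients.

It remains to compute the length of a raise. The first moment at which an active budget reaches $\delta_j$ is explicit. So is the first moment at which an offer reaches $2f_i$, since each offer is piecewise linear in the time with at most $|D|$ breakpoints. A set meeting $U$ first becomes tight after an increase of
$$\min\{g(A)/n(A)\mid A\subseteq K,\ n(A)>0\},\qquad n(A):=|A\cap U|.$$

We find this minimum by the standard discrete Newton method. Start with $\lambda:=g(K)/n(K)$, and find a minimizer $B$ of the submodular function $g-\lambda n$. If its value is non-negative, then $\lambda$ is the desired minimum. Otherwise $n(B)>0$, and we repeat with $\lambda':=g(B)/n(B)<\lambda$. If the next minimizer $B'$ also has negative value, then
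$$g(B')-\lambda'n(B')<0=g(B)-\lambda'n(B),\qquad g(B')-\lambda n(B')\ge g(B)-\lambda n(B).$$
Subtracting gives $n(B')<n(B)$. Thus $|U|+1$ minimizations suffice.

Finally, for rational data, each raise multiplies a common denominator of the data and the budgets by an integer at most $|D|$. No budget exceeds $2\rho(D)$, so all numbers have polynomial size. ∎

## 5 Conclusion

One greedy pass per round gives a combinatorial $2H_R$-approximation algorithm for the metric problem with monotone submodular penalties, and hence the main theorem of [8]. The factor $2$ comes from Lemma 4 and (P1). The factor $H_R$ arises only because each round is compared with the optimum separately. We do not know whether a similarly short combinatorial argument gives a ratio independent of $R$.

## References

[1] J. Byrka and M. Lewandowski. Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770, 2019.

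[2] J. Byrka, A. Srinivasan and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. *IPCO*, 2010. arXiv:1003.1295.

[3] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972, 2025.

[4] D. Du, R. Lu and D. Xu. A primal-dual approximation algorithm for the facility location problem with submodular penalties. *Algorithmica* 63:191–200, 2012.

[5] A. Hayrapetyan, C. Swamy and É. Tardos. Network design for information networks. *SODA*, 933–942, 2005.

[6] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM* 50:795–824, 2003.

[7] K. Jain and V. V. Vazirani. An approximation algorithm for the fault tolerant metric facility location problem. *Algorithmica* 38:433–439, 2003.

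[8] N. Kamiyama. The fault-tolerant facility location problem with submodular penalties. MI Preprint Series 2013-15, Kyushu University, 2013.

[9] Y. Li, D. Du, N. Xiu and D. Xu. A unified dual-fitting approximation algorithm for the facility location problems with linear/submodular penalties. *Journal of Combinatorial Optimization*, 2014. (Cited from memory.)

[10] Y. Li, D. Du, N. Xiu and D. Xu. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica* 73:460–482, 2015.

[11] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80:346–355, 2000.

[12] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*, Section 9.4. Cambridge University Press, 2011.
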